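# Logarithmic Regret for CTR Prediction in Ad Auctions with Two Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who runs pay-per-click auctions for myopic advertisers while learning their click-through rates (CTRs). Regret is measured against the revenue of the second price auction with known CTRs. The known upper bounds grow as $\sqrt T$, and the matching lower bounds use at least three ads. We ask what happens with two ads, and show that the minimax regret is $\Theta(\log T)$, even for adversarial values with no gap between the ads. For $n$ ads, we give one mechanism that has regret $O(n\log T/\Delta)$ when the second and third best ads are separated by $\Delta$, and $O(\sqrt{nT\log T})$ in the worst case. With fixed values, it also attains the best possible constant in the negative regret. Finally, for contextual CTRs with two competitors per round, we obtain regret $O(d\log(1+T/d))$ for linear models and $20\log|\mathcal F|$ for any finite class $\mathcal F$, regardless of the horizon. Both bounds are tight up to constants.

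## 1 Introduction

In a pay-per-click auction, advertisers bid for clicks while the seller has impressions to allocate. The click-through rate (CTR) converts between the two. The standard auction ranks ads by bid times CTR, called the expected cost-per-impression (eCPM), and charges the winner the lowest bid with which she would still have won [2]. A seller who does not know the CTRs has to substitute predictions, which then determine both the winner and the price.

Feng, Liaw and Zhou [7] studied how much revenue is lost over $T$ rounds of learning these predictions. They proved that upper confidence bounds (UCB) give $\widetilde O(\sqrt T)$ regret for myopic advertisers with adversarial values. They also identified a feature that separates this problem from multi-armed bandits: the seller can lose revenue while showing the correct ad, because the price is wrong. In their analysis this costs about $1/\sqrt K$ on an ad's $K$th impression, and hence about $\sqrt T$ overall.

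Their $\Omega(\sqrt T)$ lower bound, however, makes no use of mispricing. It has four ads, two of which tie for first place, and it counts the rounds in which a worse ad is shown. The later bound of Zhang and Luo [15] is similar and needs three ads. Neither argument applies to two ads, since the worse ad's eCPM is then the benchmark itself. We therefore ask: *is the $\sqrt T$ cost of mispricing necessary? In particular, what is the optimal regret when only two ads compete?*

### 1.1 Our Results

**Static CTRs.** We give a deterministic prediction rule for the ordinary second price auction under which mispricing costs only $O(\log T)$ per ad. The formal statements are Theorems 3.2, 3.6 and 4.1.

**Theorem 1.1 (Informal).** *For $n$ myopic advertisers, a single mechanism has all of the following guarantees.*

1. *If at most two ads compete in each round, the regret is $O(n\log T)$.*
2. *If the second and third highest eCPMs always differ by at least $\Delta$, the regret is $O(n\log T/\Delta)$. The ranking may change in every round.*
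3. *The regret is always $O(\sqrt{nT\log T})$.*
4. *If the values are fixed and positive, and the top two eCPMs differ by $\zeta>0$, the regret is $-(1-o(1))\zeta T$.*

*Moreover, with two ads, every mechanism that is truthful and individually rational in each round has worst-case regret $\Omega(\log T)$.*

The constants in the first three items do not depend on the CTRs. To our knowledge, the best previous bound in the first two settings was $\widetilde O(\sqrt T)$. A new mechanism is needed, since UCB can suffer $\Omega(\sqrt{T\log T})$ regret with two ads (Proposition 4.4). The last item improves the coefficient $0.05$ of [7] to $1$, which is optimal.

**Contextual CTRs.** With two competitors per round, the improvement persists when the CTRs depend on adversarial contexts. We obtain regret $O(d\log(1+T/d))$ for $d$-dimensional linear models (Theorem 5.1). For a finite class $\mathcal F$ we obtain $20\log|\mathcal F|$ (Theorem 5.2), where the previous bound was $O(\sqrt{T\log|\mathcal F|})$ [15].

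### 1.2 Techniques

A prediction error can help as well as hurt. Suppose that two ads both have CTR $0.5$, and we predict $0.6$ and $0.5$. If the values are $(1,0.6)$, ad 1 wins and we earn $0.25$ against a benchmark of $0.3$. If the values are $(0.6,1)$, ad 2 wins and we earn $0.36$. Overestimating an ad loses money when it wins and makes money when it sets the price. We cannot remove errors of size $1/\sqrt K$, so we arrange for their effects to cancel.

With two ads, let $A$ be the winner, $B$ the loser and $p$ the price. Write $\rho$ for CTRs, $f$ for predictions and $v$ for values. The benchmark is at most $\rho_Bv_B$, and the payment rule says that $f_Ap=f_Bv_B$. So the regret of the round is at most
$$(\rho_B-f_B)\,v_B+(f_A-\rho_A)\,p .$$
This is linear in the unknown CTRs, with coefficients that the seller observes. It suggests a gradient step that raises the loser's prediction and lowers the winner's. We implement the step with a *ledger* of fictitious clicks, in which the loser is credited with her bid and the winner is debited her price. Gradient descent alone would give $\sqrt T$ regret. The real clicks, however, keep pulling the prediction towards the truth. This permits a step size of $1/K$ and leaves only a harmonic sum.

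With more ads, the seller may not know which loser to credit. We credit the one with the highest optimistic score. Once that ad has been shown often enough, this choice is harmful only if its eCPM is just below second place. This is why the relevant gap lies between the second and third ads.

For the lower bound we must prevent cancellation. We construct a value distribution for which the second price auction with the true CTRs is the optimal auction, so that no round has negative expected regret. The distribution also has to be smooth enough that the bids do not reveal the CTRs too quickly.

### 1.3 Related Work

The closest works are [7] and [15]. Our model and benchmark come from [7], where the worst-case bound is $\widetilde O(\sum_i\sqrt T/\rho_i)$. Zhang and Luo [15] study contextual CTRs and prove $O(\sqrt{nT\log|\mathcal F|})$ regret. Without contexts, they prove an upper bound of $O(n\sqrt{T\log T})$ and, for $T\ge n\ge3$, a lower bound of $\Omega(\sqrt{nT})$. Combined with our results, this shows that the optimal regret of second price auctions jumps from logarithmic to square-root when a third ad is added.

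Another line of work requires truthfulness over the whole horizon. Deterministic mechanisms that are truthful for every click sequence have regret $\widetilde\Theta(T^{2/3})$, already with two ads [5, 6]. Randomization gives $\widetilde O(\sqrt T)$ welfare regret when bids are submitted once [4]. We consider only myopic advertisers.

We borrow several tools. The confidence bounds are those of [3]. The quadratic potential comes from online gradient descent [17, 9], and its matrix form from linear bandits [1]. Tilting a posterior towards profitable hypotheses is the idea behind reward-biased estimation [11] and Feel-Good Thompson Sampling [16], and it was applied to these auctions in [15]. Our lower bound combines Myerson's theory [13] with an argument in the style of Goldenshluger and Zeevi [8], who obtain a $\log T$ lower bound for two-armed bandits with random covariates. Finally, it is known that exploration can raise auction revenue [12], and that UCB keeps the indices of different arms nearly level (see, e.g., [10]). The latter fact underlies our result for fixed values.

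## 2 Model and Preliminaries

There are $n\ge2$ ads, one slot and $T\ge n$ rounds. Ad $i$ has an unknown CTR $\rho_i\in[0,1]$, and each of its impressions is clicked independently with that probability. In round $t$ it has a value $v_{i,t}\in[0,1]$ per click. We write $s_t$ for the second largest of the eCPMs $\rho_iv_{i,t}$, counted with multiplicity. Logarithms are natural, and $z^+=\max\{z,0\}$.

Before seeing the bids $b\in[0,1]^n$ of a round, the seller chooses an auction based on the history. It shows ad $i$ with probability $x_i(b)$, where $\sum_ix_i(b)\le1$. Let $q_i(b)$ be the expected price per click quoted to ad $i$, counted as zero when the ad is not shown. The ad's expected payment is $\rho_iq_i(b)$, and its utility is $\rho_i(v_ix_i(b)-q_i(b))$.

**Definition 2.1 (Stage-IC and IR).** A mechanism is *stage-wise incentive compatible* (stage-IC) if, after every history and for all $i,v_i,b_{-i}$, the bid $b_i=v_i$ maximizes $v_ix_i(b)-q_i(b)$. It is *individually rational* (IR) if this quantity is nonnegative at $b_i=v_i$.

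**Definition 2.2 (Second Price Auction).** Given predictions $f_1,\dots,f_n\ge0$, the auction shows the ad $A$ that maximizes $f_ib_i$, breaking ties by index. The price per click is $p=\max_{j\ne A}f_jb_j/f_A$, with $p=0$ if $f_A=0$.

This auction is stage-IC and IR whenever the predictions are fixed before the bids arrive [2]. It satisfies
$$0\le p\le b_A\le 1\qquad\text{and}\qquad f_jb_j\le f_Ap\quad\text{for all }j\ne A.\tag{1}$$
Advertisers are myopic, so we take $b_{i,t}=v_{i,t}$ throughout the analysis.

**Valuation Generation.** Unless stated otherwise, values are chosen by an adversary who knows the CTRs and the history. An ad that is absent from a round has value zero. We say that competition is *pairwise* if at most two ads have positive value in each round. The pair may change from round to round. For general instances we use the following notion.

**Definition 2.3 (Crowded Rounds).** For $\Delta\in(0,1]$, round $t$ is *$\Delta$-crowded* if some ad $i$ satisfies $0<s_t-\rho_iv_{i,t}<\Delta v_{i,t}$. Let $M(\Delta)$ be the expected number of such rounds.

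Under pairwise competition, every ad with positive value has eCPM at least $s_t$, so $M(1)=0$. Also, $M(\Delta)=0$ if the second and third highest eCPMs always differ by at least $\Delta$. A close race between the top two ads does not make a round crowded.

**Regret.** As in [7], the regret $R_T$ is $\mathbb E\sum_ts_t$ minus the expected revenue. If $A_t$ is the ad shown in round $t$ and $p_t$ is its price, then
$$R_T=\mathbb E\sum_{t=1}^Tr_t,\qquad\text{where } r_t=s_t-\rho_{A_t}p_t .$$

## 3 A Ledger Mechanism for Myopic Advertisers

Let $\beta=\frac32\log T$, and note that $\beta>1$. For each ad we store its number of impressions $N_i$, its number of clicks $C_i$, and a balance $Q_i$ of fictitious clicks. Its prediction and its upper confidence bound are
$$f_i=\frac{C_i+Q_i}{N_i},\qquad U_i=\frac{C_i+\sqrt{\beta N_i}}{N_i}.$$
The balance is kept between the ceiling $\sqrt{\beta N_i}$ and the floor $\underline Q(N_i,C_i)$, where
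$$\underline Q(N,C)=\begin{cases}\sqrt{\beta N}&\text{if }N\le\beta,\\ -\min\{C,\sqrt{N\log N}\}&\text{if }N>\beta.\end{cases}$$
Holding every balance at its ceiling would give the UCB mechanism of [7].

**Algorithm 1 (Ledger mechanism).**

1. In the first $n$ rounds, show each ad once at no charge. Set $N_i=1$ and $Q_i=\sqrt\beta$, and let $C_i$ be the click indicator.
2. For $t=n+1,\dots,T$:
   - *Auction.* Run the second price auction with predictions $f$. Observe the winner $A_t$, the price $p_t$ and the click indicator $X_t$.
   - *Credit.* Choose the challenger $J_t\in\arg\max_{j\ne A_t}U_jb_{j,t}$. Add $c_t=\min\{b_{J_t,t},\,\sqrt{\beta N_{J_t}}-Q_{J_t}\}$ to $Q_{J_t}$.
   - *Debit.* Add $1$ to $N_{A_t}$ and $X_t$ to $C_{A_t}$. Then set $Q_{A_t}\leftarrow\max\{Q_{A_t}-p_t,\ \underline Q(N_{A_t},C_{A_t})\}$.

A subscript $t$ on $N_i$, $f_i$ or $U_i$ denotes its value at the start of round $t$. In this section and in Appendix B, sums over $t$ range over $n<t\le T$. The floor and the ceiling give
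$$0\le f_{i,t}\le U_{i,t}\le1+\sqrt\beta,\qquad U_{i,t}-f_{i,t}\le2\sqrt{\beta/N_{i,t}}.\tag{2}$$
The predictions are nonnegative and depend only on earlier rounds, which gives the following.

**Proposition 3.1.** *Algorithm 1 is stage-IC and IR.*

### 3.1 Adversarial Valuation

Our main theorem holds for all $\Delta$ at once, and the algorithm does not use $\Delta$.

**Theorem 3.2.** *For every $\Delta\in(0,1]$, Algorithm 1 satisfies*
$$R_T\le\frac{54\,n\log T}{\Delta}+\Delta\,M(\Delta).$$
*In particular, $R_T\le54\,n\log T$ under pairwise competition, and $R_T\le15\sqrt{nT\log T}$ on every instance.*

For the analysis, draw each ad's sequence of click outcomes in advance, and let $\hat\rho_{i,k}$ be the mean of the first $k$. Let $\mathcal E$ be the event that $|\hat\rho_{i,k}-\rho_i|\le\sqrt{\beta/k}$ for all $i$ and all $k\le T$. By Lemma A.1, $\Pr[\mathcal E^c]\le2nT\cdot T^{-3}\le2/T$. On $\mathcal E$,
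$$\rho_i\le U_{i,t}\le\rho_i+2\sqrt{\beta/N_{i,t}}.\tag{3}$$

We treat each ad separately before and after it has $K$ impressions. The first lemma says that in the early period the ledger costs no more than UCB does, up to a constant.

**Lemma 3.3.** *On $\mathcal E$, for every ad $i$ and every $K\ge1$,*
$$\sum_{t:\,N_{i,t}\le K}\Big[(U_{i,t}-f_{i,t})v_{i,t}\,\mathbb I\{J_t=i\}+(f_{i,t}-\rho_i)^+\,\mathbb I\{A_t=i\}\Big]\le12\sqrt{\beta K}.$$

The second lemma captures the cancellation. With $A=A_t$, define
$$Y_t=(X_t-\rho_A)\,\frac{N_{A,t}(f_{A,t}-\rho_A)-p_t}{N_{A,t}+1},\qquad H_i=\sum_{k=1}^T\frac k2\,\mathbb I\Big\{\hat\rho_{i,k}-\sqrt{\tfrac{\log k}{k}}>\rho_i\Big\}.$$
Given the history and the bids of round $t$, the variable $Y_t$ has mean zero. By (2), $|Y_t|\le1+\sqrt\beta$. By Lemma A.1, the $k$th event in $H_i$ has probability at most $k^{-2}$, so $\mathbb EH_i\le\frac12(1+\log T)$.

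**Lemma 3.4.** *On $\mathcal E$, for every ad $i$ and every $K\ge\beta$,*
$$\sum_{t:\,N_{i,t}>K}\Big[(\rho_i-f_{i,t})v_{i,t}\,\mathbb I\{J_t=i\}+\big((f_{i,t}-\rho_i)p_t-Y_t\big)\mathbb I\{A_t=i\}\Big]\le2\beta+3(1+\log T)+H_i .$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.2.* Set $K=4\beta/\Delta^2$ and assume $\mathcal E$. Fix a round $t>n$ and omit its index where convenient. By (1),
$$r_t\le(s_t-f_Jv_J)+(f_A-\rho_A)p.\tag{4}$$
At least one of the two best ads is not the winner, so (3) gives
$$s_t\le\max_{j\ne A}\rho_jv_j\le U_Jv_J.$$

If $N_J\le K$, we bound the first term of (4) by $(U_J-f_J)v_J$.

If $N_J>K$, then $U_J-\rho_J<\Delta$ by (3). Hence either $s_t\le\rho_Jv_J$, or $0<s_t-\rho_Jv_J<\Delta v_J$ and the round is crowded. In both cases
$$s_t-f_Jv_J\le(\rho_J-f_J)v_J+\Delta\,\mathbb I\{t\text{ is }\Delta\text{-crowded}\}.$$

Now sum (4) over the rounds, assigning the first term to ad $J_t$ and the second to ad $A_t$. Lemmas 3.3 and 3.4 give
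$$\sum_t\big(r_t-Y_t\,\mathbb I\{N_{A_t,t}>K\}\big)\le\Delta\cdot\#\{\Delta\text{-crowded rounds}\}+\sum_{i=1}^n\Big(\frac{24\beta}\Delta+2\beta+3(1+\log T)+H_i\Big).$$
The right side is always nonnegative. On $\mathcal E^c$, the left side is at most $T(2+\sqrt\beta)$. The terms $Y_t\,\mathbb I\{N_{A_t,t}>K\}$ have mean zero, and the first $n$ rounds cost at most $n$. Therefore
$$R_T\le\Delta M(\Delta)+n+2(2+\sqrt\beta)+n\Big(\frac{24\beta}\Delta+2\beta+\frac72(1+\log T)\Big).$$
The stated bound follows from $2(2+\sqrt\beta)\le n(2+\beta)$ and $1\le\beta=\frac32\log T$.

For pairwise competition, take $\Delta=1$. For the worst case, use $M(\Delta)\le T$ with $\Delta=\sqrt{54n\log T/T}$. If this number exceeds $1$, the trivial bound $R_T\le T$ suffices. ∎

**Remark.** The hard instance of [15] has $M(\Delta)=0$ for some $\Delta=\Theta(\sqrt{n/T})$, so on that instance the first term is tight up to the logarithm. The theorem also helps when there is no gap. Suppose that $n$ and the CTRs are fixed, the CTRs are positive, and the values are drawn independently with bounded densities. Then two eCPMs are within $\Delta$ of each other with probability $O(\Delta)$. Thus $M(\Delta)=O(\Delta T)$, and $R_T\le\widetilde O(T^{1/3})$.

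The ledger also keeps the usual bandit guarantee for welfare. The proof is in Appendix B.3.

**Proposition 3.5.** *Algorithm 1 satisfies $\mathbb E\sum_{t=1}^T(\max_i\rho_iv_{i,t}-\rho_{A_t}v_{A_t,t})\le n+2+12\sqrt{\beta nT}$.*

### 3.2 Fixed Valuation

Now let $v_{i,t}=v_i>0$ for all $t$. Order the ads so that $\rho_1v_1\ge\rho_2v_2\ge\cdots$, and let $\zeta=\rho_1v_1-\rho_2v_2$. An IR mechanism earns at most $\rho_1v_1$ per round, so its regret is at least $-\zeta T$. Algorithm 1 attains this limit asymptotically.

**Theorem 3.6.** *With fixed values, Algorithm 1 satisfies*
$$R_T\le-\zeta T+O\Big(T\sqrt{\tfrac{\log\log T}{\log T}}\Big)$$
*as $T\to\infty$, where the constant depends only on $n$ and $v_2$.*

The proof is in Appendix B.4. The runner-up's confidence bound moves only when it wins, and then only by a small step. Its optimistic score therefore never falls far below the best ad's eCPM, and the credits lift its prediction to that level.

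**Remark.** The same proof shows that the UCB mechanism of [7] has regret $-\zeta T+O(T/\log T)$. With fixed values, both mechanisms asymptotically charge the winner her full bid.

## 4 Lower Bound Results

We now show that logarithmic regret is necessary. The bound covers randomized mechanisms, reserve prices and all other stage-IC formats.

**Theorem 4.1.** *For all $T\ge n\ge2$ and every stage-IC and IR mechanism, there is an instance with pairwise competition, and with values fixed in advance, on which $R_T=\Omega(n\log(1+T/n))$.*

We begin with two ads. Let
$$\gamma(z_1,z_2)=(\min\{z_1,z_2\}-1)^+\,(2-z_1)^+\,(2-z_2)^+ .$$
As we verify in Appendix C.1, $252\gamma^2$ is a probability density on $[1,2]^2$. For $\theta\in[\frac12,\frac34]$, the instance $\mathcal I_\theta$ has CTRs $\rho_1=\frac12$ and $\rho_2=\theta$. In each round it draws a fresh pair $(Z_1,Z_2)$ from this density and sets $v_i=Z_i/(4\rho_i)$. The values lie in $[0,1]^2$ and have density
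$$g_\theta(v)=2016\,\theta\,\gamma(2v_1,4\theta v_2)^2.\tag{5}$$

For a stage-IC and IR auction $a$, let $r_\theta(a)$ be its expected regret in one round of $\mathcal I_\theta$. The next lemma, proved in Appendix C.1, says that no auction serves two different instances well.

**Lemma 4.2.** *There is an absolute constant $\kappa_1>0$ such that every such auction satisfies $r_\theta(a)\ge0$ for all $\theta\in[\frac12,\frac34]$, and*
$$r_\theta(a)+r_{\theta+\delta}(a)\ge\kappa_1\delta^2\qquad\text{for all }\theta\in[\tfrac12,\tfrac23],\ \delta\in(0,\tfrac1{12}].$$

*Proof of Theorem 4.1.* Suppose first that $n=2$. We may reveal the click outcomes of both ads after every round, since the seller can ignore them. The observations of different rounds are then i.i.d.

By (5), $\sqrt{g_\theta(v)}$ is Lipschitz in $\theta\in[\frac12,\frac34]$, uniformly over $v\in[0,1]^2$. The functions $\sqrt\theta$ and $\sqrt{1-\theta}$ are Lipschitz there as well. Hence the squared Hellinger distance between one round of $\mathcal I_\theta$ and one round of $\mathcal I_{\theta+\delta}$ is at most $\kappa_2\delta^2$, for an absolute constant $\kappa_2$.

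Put $\kappa_3=\min\{\frac1{12},\frac1{2\sqrt{\kappa_2}}\}$ and $\delta_t=\kappa_3/\sqrt t$. By Lemma A.3, the histories before round $t$ under $\mathcal I_\theta$ and $\mathcal I_{\theta+\delta_t}$ can be coupled to agree with probability at least $\frac12$. We use the same random seed for the seller in both, so equal histories lead to the same auction.

Let $\bar r_t(\theta)\ge0$ be the expected regret in round $t$ of $\mathcal I_\theta$. The two parts of Lemma 4.2 give
$$\bar r_t(\theta)+\bar r_t(\theta+\delta_t)\ge\frac{\kappa_1\kappa_3^2}{2t}\qquad\text{for all }\theta\in[\tfrac12,\tfrac23].$$
Integrating over this interval yields $\int_{1/2}^{3/4}\bar r_t(\theta)\,d\theta\ge\kappa_1\kappa_3^2/(24t)$. For $\theta$ uniform on $[\frac12,\frac34]$, the expected regret over $T$ rounds is therefore $\Omega(\log(1+T))$.

For general $n$, form $m=\lfloor n/2\rfloor$ disjoint pairs with independent uniform parameters. Give each pair its own block of $\lfloor T/m\rfloor\ge T/n$ rounds, and set all remaining values to zero. By IR, an ad with value zero contributes no positive revenue. Observations from earlier blocks are independent of the current pair, so they can be treated as part of the seller's seed. Each block thus contributes $\Omega(\log(1+T/n))$, and leftover rounds contribute a nonnegative amount. Some realization of the CTRs and values has regret at least this average. ∎

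Finally, we show that the logarithmic rate cannot be obtained from a better analysis of UCB. In the instance, given in Appendix C.2, the loss comes from mispricing alone.

**Proposition 4.4.** *There are instances with two ads, both with CTR $\frac12$, on which the UCB mechanism ($f_i=U_i$) has regret $\Omega(\sqrt{T\log T})$.*

## 5 Contextual CTRs with Pairwise Competition

In this section the CTR $\rho_{i,t}$ may depend on a context. The adversary chooses the context, and the seller sees it before making predictions. The benchmark $s_t$ uses the CTRs of round $t$.

We assume pairwise competition, and we let $B_t$ be a losing ad with the largest bid. If two ads have positive value, then $B_t$ is one of them. Otherwise $s_t=0$. In either case, omitting the round index,
$$r_t\le\rho_Bv_B-\rho_Ap.\tag{6}$$

A new difficulty is that the loser may appear in contexts for which we never observe clicks, so the second-order cost of crediting her need not be summable. We pay this cost with a bonus proportional to the *variance* of the prediction. The loser's bonus raises the price by enough to cover it, and the winner's bonus is covered by what we learn from her click. The mechanisms in this section are stage-IC and IR. We analyze only their revenue.

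**Linear CTRs.** Suppose that $\rho_{i,t}=\langle\theta^*,\phi_{i,t}\rangle\in[0,1]$, where $\theta^*\in\mathbb R^d$ is unknown and the observed features satisfy $\|\phi_{i,t}\|_2\le1$.

**Algorithm 2 (Linear ledger).** Start with $V=I$ and $u=0$. In each round:

1. Run the second price auction with $f_i=\big(\phi_i^\top V^{-1}(u+\phi_i)\big)^+$, and observe the click indicator $X$.
2. Update $V\leftarrow V+\phi_A\phi_A^\top$ and $u\leftarrow u+(X-p)\phi_A+b_B\phi_B$.

**Theorem 5.1.** *Under pairwise competition, Algorithm 2 satisfies*
$$R_T\le\tfrac12\|\theta^*\|_2^2+\tfrac{17}4\,d\log(1+T/d).$$

*Proof.* Fix a round, and write $\|z\|_*^2=z^\top V^{-1}z$. Let
$$m=u-V\theta^*,\qquad\Phi=\tfrac12\|m\|_*^2,\qquad g=v_B\phi_B-p\phi_A.$$
By (6), $r_t\le\langle\theta^*,g\rangle$. The update changes $m$ to $m+g+(X-\rho_A)\phi_A$, and it can only decrease $V^{-1}$ in the semidefinite order. Let $\Phi'$ be the new potential. Taking the expectation over the click,
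$$\mathbb E\Phi'\le\tfrac12\|m+g\|_*^2+\tfrac18\|\phi_A\|_*^2=\Phi-\langle\theta^*,g\rangle+g^\top V^{-1}u+\tfrac12\|g\|_*^2+\tfrac18\|\phi_A\|_*^2 .$$

Let $\tilde f_i=\phi_i^\top V^{-1}u+\|\phi_i\|_*^2$. By (1), $v_B\tilde f_B\le v_Bf_B\le pf_A=p\tilde f_A$, where the equality uses that $p=0$ when $f_A=0$. Consequently,
$$g^\top V^{-1}u\le\|\phi_A\|_*^2-v_B\|\phi_B\|_*^2 .$$
Since $v_B,p\in[0,1]$, we also have $\frac12\|g\|_*^2\le v_B\|\phi_B\|_*^2+\|\phi_A\|_*^2$. The terms in $\phi_B$ cancel, and we get
$$r_t\le\Phi-\mathbb E\Phi'+\tfrac{17}8\|\phi_A\|_*^2 .$$
The potential starts at $\frac12\|\theta^*\|_2^2$ and stays nonnegative. Summing over the rounds and applying Lemma A.4 completes the proof. ∎

Static CTRs are the special case in which $d=n$ and $\phi_{i,t}$ is the $i$th basis vector, so that $\|\theta^*\|_2^2\le n$. Together with Theorem 4.1, this shows that **the minimax regret under pairwise competition is $\Theta(n\log(1+T/n))$ for all $T\ge n\ge2$.** It also shows that Theorem 5.1 is tight over the class $\|\theta^*\|_2^2\le d$ when $T\ge d\ge2$.

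**General classes.** Let $\mathcal F$ be a finite class of predictors. Each $h\in\mathcal F$ assigns a CTR $h_i\in[0,1]$ to ad $i$ in the current context. As in [15], we assume that some $h^*\in\mathcal F$ is always correct.

**Algorithm 3 (Exponential weights ledger).** Start with the uniform distribution $P$ on $\mathcal F$. In each round:

1. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $h_i$ under $P$. Run the second price auction with $f_i=\mu_i+\sigma_i^2/10$, and observe the click indicator $X$.
2. Let $G(h)=b_Bh_B-ph_A-(h_A-X)^2$. Replace $P$ by $P'(h)\propto P(h)\,e^{G(h)/20}$.

**Theorem 5.2.** *Under pairwise competition, Algorithm 3 satisfies $R_T\le20\log|\mathcal F|$ for every $T$. Conversely, for every $k\le T$ there is a class of size $2^k$ on which every stage-IC and IR mechanism has worst-case regret $\Omega(k)$.*

*Proof.* Fix a round and let $\eta=1/20$. We have $G\in[-2,1]$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore
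$$\log\mathbb E_Pe^{\eta G}\le\eta\,\mathbb E_PG+\eta^2\operatorname{Var}_PG .$$
The map $z\mapsto pz+(z-X)^2$ is $3$-Lipschitz on $[0,1]$. So for either value of $X$,
$$\operatorname{Var}_PG\le2v_B\sigma_B^2+18\sigma_A^2.$$
Taking the expectation over the click,
$$\mathbb E_X\big[G(h^*)-\mathbb E_PG\big]=(\rho_Bv_B-\rho_Ap)+(\mu_Ap-\mu_Bv_B)+\mathbb E_P(h_A-\rho_A)^2 .$$
The first term is at least $r_t$ by (6). The second is at least $(v_B\sigma_B^2-\sigma_A^2)/10$ by (1). The third is at least $\sigma_A^2$. Their sum is thus at least $r_t+\eta(2v_B\sigma_B^2+18\sigma_A^2)$. It follows that
$$\mathbb E_X\log\frac{P'(h^*)}{P(h^*)}=\mathbb E_X\big[\eta G(h^*)-\log\mathbb E_Pe^{\eta G}\big]\ge\eta\,r_t .$$
The quantity $\log P(h^*)$ starts at $-\log|\mathcal F|$ and never exceeds zero. Summing over the rounds gives the upper bound.

For the converse, use a new context in each of the first $k$ rounds. In each of them, play one round of $\mathcal I_\theta$ with an independent uniform $\theta\in\{\frac12,\frac7{12}\}$. The $2^k$ possible choices form the class. By Lemma 4.2, each of these rounds has expected regret at least $\kappa_1/288$. Set all later values to zero. ∎

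## 6 Conclusions and Future Work

We showed that mispricing need only cost logarithmic regret when CTRs are learned in second price auctions. With two competitors per round this is the whole cost, and we determined its order for static CTRs, linear models and finite classes. With more competitors and static CTRs, the remaining regret is controlled by the ads that are just short of second place.

We leave two questions open. First, for independent values with bounded densities, our bound is $\widetilde O(T^{1/3})$, and we do not know whether a polylogarithmic bound holds for all such instances. Second, Algorithm 1 has logarithmic revenue regret and $\widetilde O(\sqrt T)$ welfare regret simultaneously. It would be interesting to obtain both guarantees with contexts.

## A Standard Facts

**Lemma A.1 (Hoeffding).** *Let $\hat\rho$ be the average of $k$ independent Bernoulli variables with mean $\rho$, and let $\varepsilon\ge0$. Each of the events $\hat\rho>\rho+\varepsilon$ and $\hat\rho<\rho-\varepsilon$ has probability at most $e^{-2k\varepsilon^2}$.*

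**Lemma A.2 (Myerson [13]).** *Let two bidders have i.i.d. values $Z_1,Z_2$ on a bounded interval, with distribution function $F$ and density $F'$ positive in the interior. Let $\psi(z)=z-(1-F(z))/F'(z)$. A truthful and IR auction with allocation rule $x$ has expected revenue at most $\mathbb E\sum_i\psi(Z_i)x_i$. Equality holds for the second price auction, that is, $\mathbb E\min_iZ_i=\mathbb E\,\psi(\max_iZ_i)$.*

**Lemma A.3 ([14, Section 2.4]).** *The squared Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over product measures, and $d_{\mathrm{TV}}(P,Q)\le d_H(P,Q)$.*

**Lemma A.4 ([1]).** *If $\phi_1,\dots,\phi_T\in\mathbb R^d$ have norm at most $1$ and $V_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, then $\sum_t\phi_t^\top V_t^{-1}\phi_t\le2d\log(1+T/d)$.*

## B Missing Proofs from Section 3

An ad may be the challenger far more often than it wins. The ceiling nevertheless keeps its total credit proportional to its number of impressions.

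**Lemma B.1.** *For every ad $i$ and every nonincreasing $w:\{1,\dots,T\}\to[0,\infty)$,*
$$\sum_{t:\,J_t=i}c_t\,w(N_{i,t})\le2\sum_{k=1}^Tw(k).$$

*Proof.* Such a $w$ is a nonnegative combination of the functions $\mathbb I\{\cdot\le k\}$. It therefore suffices to show that the credit received while $N_i\le k$ is at most $2k$.

If $k\le\beta$, the balance is at its ceiling throughout this period, and no credit is received. Otherwise, the balance starts positive and stays at most $\sqrt{\beta k}\le k$. It decreases only when the ad wins, which happens fewer than $k$ times within the period, and each decrease is at most $1$. So the total of all increases is at most $2k$. ∎

### B.1 Proof of Lemma 3.3

Consider a round with $J_t=i$, and omit the indices. Let $D=\sqrt{\beta N}-Q$. By (2) and $\beta>1$, both $D$ and $v$ are at most $2\sqrt{\beta N}$. Since $c=\min\{D,v\}$,
$$(U-f)v=\frac{Dv}N=\frac{c\max\{D,v\}}N\le2c\sqrt{\beta/N}.$$
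Apply Lemma B.1 with $w(k)=2\sqrt{\beta/k}\;\mathbb I\{k\le K\}$. As $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, these rounds contribute at most $8\sqrt{\beta K}$.

In a round with $A_t=i$, (2) and (3) give $(f-\rho)^+\le2\sqrt{\beta/N}$. Each value of $N$ occurs in at most one such round, so these rounds contribute at most $4\sqrt{\beta K}$. ∎

### B.2 Proof of Lemma 3.4

Fix ad $i$ and omit its index. Let $e=f-\rho$ and $\Phi=Ne^2/2$. On $\mathcal E$, (2) and (3) place both $f$ and $\rho$ in $[U-2\sqrt{\beta/N},\,U]$, so $0\le\Phi\le2\beta$. The potential changes only when the ad is the challenger or the winner. Consider such a round with $N>K$, and let $\Phi'$ be the potential after it.

*The ad is the challenger.* The prediction rises by $c/N$, so
$$-ev+\Phi'-\Phi=-e(v-c)+\frac{c^2}{2N}.$$
If $c=v$, the first term on the right vanishes. If $c<v$, the balance has reached its ceiling. Then $f+c/N=U\ge\rho$, and hence $-e\le c/N$. In both cases the right side is at most $c(v-c/2)/N\le c/N$. Thus
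$$(\rho-f)v\le\Phi-\Phi'+\frac cN.\tag{7}$$

*The ad is the winner.* Since $N>\beta$, the new prediction is $f'=\max\{\tilde f,L\}$, where
$$\tilde f=\frac{Nf+X_t-p}{N+1},\qquad L=\Big(\hat\rho_{i,N+1}-\sqrt{\tfrac{\log(N+1)}{N+1}}\Big)^+\in[0,1].$$
If $L\le\rho$, then $|f'-\rho|\le|\tilde f-\rho|$. If $L>\rho$, then $(f'-\rho)^2\le(\tilde f-\rho)^2+1$. Moreover,
$$\frac{N+1}2(\tilde f-\rho)^2=\frac{(Ne-p+X_t-\rho)^2}{2(N+1)}\le\frac{(Ne-p)^2+1}{2N}+Y_t\le\Phi-ep+\frac1N+Y_t .$$
Therefore
$$(f-\rho)p-Y_t\le\Phi-\Phi'+\frac1N+\frac{N+1}2\,\mathbb I\{L>\rho\}.\tag{8}$$

The rounds with $N>K$ form a final segment of the horizon. When we sum (7) and (8) over this segment, the potential telescopes to at most $2\beta$. By Lemma B.1, the terms $c/N$ sum to at most $2(1+\log T)$. Each value of $N$ occurs in (8) at most once. So the terms $1/N$ sum to at most $1+\log T$, and the indicator terms sum to at most $H_i$. ∎

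### B.3 Proof of Proposition 3.5

Let $\lambda_t=(U_J-f_J)v_J+(f_A-\rho_A)^+\ge0$, evaluated in round $t$. By (1),
$$\rho_Ap\ge U_Jv_J-\lambda_t.\tag{9}$$
Apply Lemma 3.3 to each ad, with $K$ equal to its final number of impressions. These numbers sum to $T$, so the Cauchy–Schwarz inequality gives
$$\sum_t\lambda_t\le12\sqrt{\beta nT}\qquad\text{on }\mathcal E.\tag{10}$$
On $\mathcal E$, if the winner does not have the highest eCPM, then $\max_i\rho_iv_i\le U_Jv_J$. Since $p\le v_A$, (9) shows that the welfare loss of the round is at most $\lambda_t$. The first $n$ rounds and the event $\mathcal E^c$ together add at most $n+2$. ∎

### B.4 Proof of Theorem 3.6

Take $T$ large enough that $\beta\ge3$ and $\beta v_2^2\ge1$. Set
$$\varepsilon=2\sqrt{\frac{\log\beta}\beta},\qquad\pi=\rho_1v_1-\varepsilon-\frac1{\beta v_2^2}.$$
Let $\mathcal E'$ be the event that $\hat\rho_{1,k}\ge\rho_1-\sqrt{\log k/k}$ for all $\beta<k\le T$. By Lemma A.1, it fails with probability at most $\sum_{k>\beta}k^{-2}=O(1/\beta)$.

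Assume $\mathcal E\cap\mathcal E'$. While $N_1\le\beta$ we have $f_1=U_1\ge\rho_1$. Afterwards, the floor gives $f_1\ge\rho_1-2\sqrt{\log N_1/N_1}$. So $f_1\ge\rho_1-\varepsilon$ at all times.

We claim that $U_2v_2\ge\pi$ at all times. This is clear if $U_2v_2\ge1$. Otherwise $N_2>\beta v_2^2\ge1$, so ad 2 has won an auction. Just before its most recent win,
$$U_2v_2\ge f_2v_2\ge f_1v_1\ge\rho_1v_1-\varepsilon .$$
The product $N_2U_2=C_2+\sqrt{\beta N_2}$ never decreases. The current value of $U_2v_2$ is therefore at least $(1-1/N_2)(\rho_1v_1-\varepsilon)\ge\pi$, as claimed.

We also have $U_1v_1\ge\pi$. One of ads 1 and 2 loses in every round, so $U_Jv_J\ge\pi$. By (9) and (10),
$$\sum_t\rho_{A_t}p_t\ge(T-n)\pi-12\sqrt{\beta nT}.$$
Revenue is never negative, and $\mathcal E\cap\mathcal E'$ fails with probability $O(1/\beta)$. The expected revenue is thus at least $\rho_1v_1T-O(\varepsilon T)$, which proves the theorem.

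For the UCB mechanism, (9) and (10) remain valid, and $f_1\ge\rho_1$ always holds on $\mathcal E$. The same argument with $\varepsilon=0$ gives the remark after the theorem. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4.2

We first write the law of $(Z_1,Z_2)$ as a mixture of i.i.d. laws. Draw $W\in[1,2]$ with density $56(w-1)(2-w)^6$. Given $W=w$, draw $Z_1,Z_2$ independently from the density $3(2-z)^2/(2-w)^3$ on $[w,2]$. The joint density on $[1,2]^2$ is
$$\int_1^{\min\{z_1,z_2\}}504\,(w-1)(2-z_1)^2(2-z_2)^2\,dw=252\,\gamma(z_1,z_2)^2,$$
as required. For every $w$, the conditional virtual value is $\psi(z)=(4z-2)/3$, which is at least $2/3$.

After multiplying utilities by $4$, we may view $a$ as a truthful and IR auction with values $Z_i$ and payments $4\rho_iq_i$. Let $i^*$ be the index of the larger $Z_i$. Applying Lemma A.2 conditionally on $W$ gives
$$r_\theta(a)\ge\frac14\,\mathbb E\Big[\psi(Z_{i^*})-\sum_i\psi(Z_i)x_i\Big].$$
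Inside the expectation, showing the other ad loses $\frac43|Z_1-Z_2|$. Showing neither ad loses $\psi(Z_{i^*})\ge\frac23\ge\frac23|Z_1-Z_2|$. Hence
$$r_\theta(a)\ge\frac16\,\mathbb E\big[\,|Z_1-Z_2|\,(1-x_{i^*})\big]\ge0.\tag{11}$$

Now consider the set of value profiles
$$S=\Big\{v:\ \tfrac54\le4\theta v_2\le\tfrac32,\quad4\big(\theta+\tfrac\delta3\big)v_2\le2v_1\le4\big(\theta+\tfrac{2\delta}3\big)v_2\Big\}.$$
On $S$ we have $v_2\ge\frac5{12}$, and the following hold.

- The area of $S$ is at least $\frac1{12}\cdot\frac{5\delta}{18}$.
- The numbers $2v_1$, $4\theta v_2$ and $4(\theta+\delta)v_2$ all lie in $[\frac54,\frac74]$. By (5), both $g_\theta$ and $g_{\theta+\delta}$ are at least $1008\cdot4^{-6}$.
- Under $\mathcal I_\theta$ we have $Z_1-Z_2\ge\frac43\delta v_2\ge\frac59\delta$. Under $\mathcal I_{\theta+\delta}$ we have $Z_2-Z_1\ge\frac59\delta$.

Add (11) for the two instances and restrict both integrals to $S$. Since $(1-x_1(v))+(1-x_2(v))\ge1$ for every $v$,
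$$r_\theta(a)+r_{\theta+\delta}(a)\ge\frac16\cdot\frac{5\delta}9\cdot\frac{1008}{4^6}\cdot\frac{5\delta}{216}=\kappa_1\delta^2 .\qquad∎$$

### C.2 Proof of Proposition 4.4

Let $m=\lfloor T/1000\rfloor$ and $\alpha=\sqrt{\log T/T}$. Take $T$ large enough that $m\ge1$ and $\alpha\le\frac1{12}$. The values are $(0,1)$ in the first $T-m$ rounds and $(1,\frac12)$ in the last $m$ rounds. In the first part, ad 2 wins every auction after the initial impressions, and both the revenue and the benchmark are zero.

By Lemma A.1, with probability at least $1-4/T$ we have $|\hat\rho_{i,k}-\frac12|\le\sqrt{\log T/k}$ for both ads and all $k\le T$. Throughout the second part, $N_1\le m$ and $N_2\ge T/2$. On this event, therefore,
$$U_1\ge\tfrac12+(\sqrt{1.5}-1)\sqrt{1000}\,\alpha\ge\tfrac12+6\alpha,\qquad U_2\le\tfrac12+(\sqrt{1.5}+1)\sqrt2\,\alpha\le\tfrac12+4\alpha .$$
So ad 1, which is the better ad, wins each of these $m$ rounds at price $U_2/(2U_1)$. Each of them has regret $\frac14(1-U_2/U_1)\ge\alpha/2$. Outside the event, the total regret is at least $-T$. We conclude that
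$$R_T\ge\Big(1-\frac4T\Big)\frac{m\alpha}2-4=\Omega\big(\sqrt{T\log T}\big).\qquad∎$$
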